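\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Tight Bounds on the Convergence Time of Quantized Metropolis Consensus Over Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the order of the worst-case expected convergence time of quantized Metropolis consensus over sequences of connected undirected graphs on $n$ nodes, where the sequence is arbitrary but fixed in advance. Suppose that the initial integers have range at most $K\ge2$ and that their sum is at distance $\Delta$ from the nearest multiple of $n$. For all large $n$, the worst case is $\Theta\big(n^2(K+\log\frac{n}{\Delta+1})\big)$, and static trees attain this order. The previous bound was $O(Kn^2\log^2n)$. We also find the leading constant for large ranges: if $n\to\infty$ and $K/\log n\to\infty$, the worst case over all initial vectors of range at most $K$ is $(\frac4{27}+o(1))n^2K$.
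\end{abstract}

\section{Introduction}

In the quantized consensus problem, each of $n$ agents holds an integer. Through exchanges between neighbors that preserve the sum, the agents must reach a state in which no two values differ by more than one. The problem models both averaging with finite memory and the balancing of indivisible jobs. In either application the links may change while the protocol runs, so one wants guarantees that hold for every sequence of networks.

The update rule studied here moves one unit across an activated edge and is due to \cite{KBS}. Polynomial bounds for time-varying graphs were given in \cite{ZM,EB}, and \cite{SCHK} obtained time $O(n^2\log n)$ on static graphs with the initial range treated as a constant. The closest work is that of Ba\c{s}ar, Etesami and Olshevsky \cite{BEO}, who activate edges at Metropolis rates and prove an expected time of $O(n^2\log^2n)$ over connected time-varying graphs. Their proof spends this much time on each unit of the initial range $K$, so the full bound is $O(Kn^2\log^2n)$. To our knowledge it has remained the best bound for this rule over time-varying graphs.

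Several other results bear on the question. Shimizu and Shiraga \cite{SS} proved that independent lazy Metropolis walks on dynamic graphs meet in expected time $O(n^2)$. An estimate of this kind for the coupled walks of \cite{BEO} would remove one logarithm and leave $O(Kn^2\log n)$. When $K=2$ the protocol is a two-species annihilation process. Its dependence on the margin between the species was studied on static graphs in \cite{DV,RSSV}, with general upper bounds that contain a factor $\log n$ at every margin. Ghosh et al.\ \cite{Ghosh} used exponential potentials to analyze single-token transfers, also on dynamic networks, down to an imbalance that depends on the degrees and the expansion. When neighbors may average their whole loads, range $3$ is reached within the spectral bound for real-valued averaging \cite{Ber}.

In this paper we keep the protocol and the assumptions of \cite{BEO}: each graph is undirected and connected, and the sequence does not depend on the execution. We prove that from every initial vector the convergence time $T$ satisfies
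\begin{equation}\label{eq:main}
\E[T]=O\Big(n^2\Big(1+D+\log\frac{n}{\Delta+1}\Big)\Big).
\end{equation}
Here $D\le K/2$ is the mean absolute deviation of the initial values, and $\Delta/n$ is the distance from their average to the nearest integer. Thus only one logarithm remains, and it is added to the range rather than multiplied by it. It disappears when the average is bounded away from the integers. For large $n$, every $K\ge2$ and every $\Delta$, we give a matching lower bound of order $n^2(K+\log\frac n{\Delta+1})$. We further show that the worst case over initial vectors of range at most $K$ equals
\begin{equation}\label{eq:sharp}
\beta_nK+O\big(n^2(K^{2/3}+\log n)\big),\qquad
\beta_n=\max_{s\in\{1,\dots,n-1\}}\frac{s(n-s)^2}{n}=\frac4{27}n^2-O(1).
\end{equation}
The lower bounds concern this protocol only. Algorithms that keep additional state can estimate the average faster \cite{CL}.

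As in \cite{BEO,SS}, symmetry of the rates lets us use one Euclidean norm for all graphs in the sequence. In place of two walkers, we follow one high value together with many low values. This shows that order $n$ units of imbalance are removed in time $O(n^2)$.

Section~\ref{sec:model} describes the model and collects basic facts. Section~\ref{sec:upper} proves \eqref{eq:main}, and Section~\ref{sec:constant} proves the upper bound in \eqref{eq:sharp}. Section~\ref{sec:lower} gives the lower bounds and the resulting main theorem. Section~\ref{sec:conclusion} lists open questions.

\textbf{Notation}: We write $V=\{1,\dots,n\}$ with $n\ge2$, $y_+=\max\{y,0\}$, and $\bar x=\frac1n\sum_ix_i$. The neighbor set and degree of node $a$ are $N(a)$ and $d(a)$. The indicator vector of a set $S$ is $\one_S$, and $\|\cdot\|$ is the Euclidean norm. Logarithms are natural. All constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, are absolute.

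\section{Problem Formulation}\label{sec:model}

\subsection{Quantized Metropolis Dynamics}

Let $\mathcal G(t)=\mathcal G(\lfloor t\rfloor)$, $t\ge0$, be a deterministic sequence of connected undirected graphs on $V$. The edges $e=\{a,b\}$ of the current graph are activated by independent Poisson processes with rates
\[
\lambda_e=\lambda_{ab}=\frac1{\max\{d(a),d(b)\}}.
\]
We set $\lambda_{ab}=0$ for all other pairs and suppress the dependence on $t$. An activation of $e$ replaces the state $x\in\Z^n$ by $U_ex$, where
\[
(U_ex)_a=x_a-\sgn(x_a-x_b),\qquad (U_ex)_b=x_b-\sgn(x_b-x_a),
\]
and the other entries are unchanged. The self-loops of \cite{BEO} cause no updates, so we omit them.

If $|x_a-x_b|\le1$, the update exchanges the two values and is called \emph{trivial}. Otherwise both new values lie strictly between the old ones. The convergence time $T$ is the first time at which $\max_ix_i-\min_ix_i\le1$. This condition defines the consensus set, which the process never leaves.

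\begin{definition}
The \emph{range}, \emph{deviation} and \emph{margin} of $x\in\Z^n$ are
\[
K(x)=\max_ix_i-\min_ix_i,\qquad D(x)=\frac1n\sum_i|x_i-\bar x|,\qquad
\Delta(x)=\min_{m\in\Z}\Big|\sum_ix_i-mn\Big|.
\]
We let $T^*(n,K)$ be the supremum of $\E[T]$ over all graph sequences as above and all initial vectors of range at most $K$. For $\Delta\in\{0,\dots,\lfloor n/2\rfloor\}$, we let $T^*(n,K,\Delta)$ be the same supremum restricted to vectors of margin $\Delta$.
\end{definition}

Only finitely many states can be reached from $x(0)$. For any function $F$, the map $t\mapsto\E F(x(t))$ is therefore continuous, and at noninteger times
\begin{equation}\label{eq:generator}
\frac{d}{dt}\E F(x(t))=\sum_e\lambda_e\,\E\big[F(U_ex(t))-F(x(t))\big].
\end{equation}
Our proofs do not depend on where the switching times fall, so they apply to the process restarted at any time. The dynamics commute with $x\mapsto-x$ and with adding the same integer to all entries.

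\subsection{Preliminary Results}

Part (ii) of the next lemma is an instance of an observation of Crandall and Tartar \cite{CT}.

\begin{lemma}\label{lem:basic}
Let $x,y\in\Z^n$ and let $e$ be an edge.

(i) The map $U_e$ preserves $\sum_ix_i$ and does not increase $\sum_i\psi(x_i)$ for any convex $\psi$.

(ii) $\sum_i\big((U_ex)_i-(U_ey)_i\big)_+\le\sum_i(x_i-y_i)_+$.
\end{lemma}
\begin{proof}
The two new values lie between the old ones and have the same sum, which gives (i). On $\Z^2$ the function $u-\sgn(u-v)$ is nondecreasing in both arguments, so $U_e$ preserves the entrywise order. If $x\vee y$ denotes the entrywise maximum, it follows that $(U_ex-U_ey)_+\le U_e(x\vee y)-U_ey$. Summing the entries and using (i) proves (ii).
\end{proof}

Parts (i) and (ii) of the following lemma are the standard estimates for Metropolis walks \cite{NOSY}. Part (iii) is the source of the constant $\beta_n$ in \eqref{eq:sharp}. Note that
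\begin{equation}\label{eq:beta}
n^2/8\le\beta_n\le4n^2/27,
\end{equation}
where the lower bound comes from the choice $s=\lfloor n/2\rfloor$.

\begin{lemma}\label{lem:graph}
Consider a connected graph on $V$ with Metropolis rates.

(i) Along any shortest path, $\sum_e1/\lambda_e\le4n$.

(ii) For each node $u$ there is a function $h$ with $h(u)=0$ such that, for all $v\ne u$,
\[
0<h(v)\le4n^2\qquad\text{and}\qquad\sum_w\lambda_{vw}\big(h(v)-h(w)\big)=1.
\]

(iii) There is a spanning tree with two properties. Every path in it has $\sum_e1/\lambda_e\le8n$. If deleting the tree edge $e$ leaves parts of sizes $s_e$ and $n-s_e$, then $s_e(n-s_e)\le n\beta_n\lambda_e$.
\end{lemma}
\begin{proof}
(i) We have $1/\lambda_{ab}\le|N(a)\cup N(b)|$. The neighbors that any node has on a shortest path lie among three consecutive nodes of the path. Hence each node is counted for at most four path edges.

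(ii) Let $h(v)$ be the expected time for the walk with jump rates $\lambda$ to reach $u$ from $v$. It is positive for $v\ne u$ and solves the stated equations. Multiplying these by $h(v)$ and summing gives
\[
\sum_{\{a,b\}}\lambda_{ab}\big(h(a)-h(b)\big)^2=\sum_vh(v)\le n\max h.
\]
By (i) and the Cauchy--Schwarz inequality, $(\max h)^2$ is at most $4n$ times the left side.

(iii) Take a breadth-first search tree rooted at a node $o$ of maximum degree. Every tree path is made of at most two shortest paths, so (i) gives the first property. After a tree edge $e$ is deleted, the part containing $o$ also contains all but at most one of the neighbors of $o$. Its size, which we call $n-s_e$, is thus at least $d(o)\ge1/\lambda_e$. Therefore $s_e(n-s_e)/\lambda_e\le s_e(n-s_e)^2\le n\beta_n$.
\end{proof}

\section{Convergence Time over Time-Varying Networks}\label{sec:upper}

We first treat states with no value below $-1$, and then use Lemma~\ref{lem:basic} to pass to general states.

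Fix a graph, a node $u$ and an integer $1\le k\le n-1$. For a real function $f$ on the $k$-element subsets of $V\setminus\{u\}$, put
\[
\mathcal D_u(f)=\sum_{\{S,S'\}}\lambda_{S\triangle S'}\big(f(S)-f(S')\big)^2+\sum_S\sum_{v\in S}\lambda_{uv}f(S)^2.
\]
The first sum runs over unordered pairs of such subsets whose symmetric difference is an edge. This is the Dirichlet form of $k$ exclusion particles, killed when one of them jumps to $u$. The computation below is the one behind the classical comparison of exclusion with independent walks \cite[Ch.~VIII]{Liggett}.

\begin{lemma}\label{lem:form}
$\mathcal D_u(f)\ge\frac{k}{4n^2}\sum_Sf(S)^2$.
\end{lemma}
\begin{proof}
Take $h$ from Lemma~\ref{lem:graph}(ii) and let $\psi(S)=\prod_{v\in S}h(v)>0$. The inequality
\[
\big(f(S)-f(S')\big)^2\ge f(S)^2\Big(1-\frac{\psi(S')}{\psi(S)}\Big)+f(S')^2\Big(1-\frac{\psi(S)}{\psi(S')}\Big)
\]
gives
\[
\mathcal D_u(f)\ge\sum_Sf(S)^2\sum_{v\in S}\ \sum_{w\in V\setminus S}\lambda_{vw}\Big(1-\frac{h(w)}{h(v)}\Big),
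\]
where the terms with $w=u$ account for the second sum in $\mathcal D_u$. The missing terms, those with $w\in S$, combine in pairs into $\lambda_{vw}\big(2-\frac{h(w)}{h(v)}-\frac{h(v)}{h(w)}\big)\le0$. Including them can only lower the coefficient of $f(S)^2$, which then equals $\sum_{v\in S}1/h(v)\ge k/(4n^2)$.
\end{proof}

A high value does not move as a random walk, because a nontrivial update lowers it without exchanging it with its neighbor. We compensate by giving it an exponential weight.

\begin{lemma}\label{lem:tail}
Suppose $-1\le x_i(0)\le H$ for all $i$, and let $1\le k\le n-1$. The probability that $x(t)$ has both a positive entry and at least $k$ entries equal to $-1$ is at most
\[
3^H\,n\binom nk\exp\Big(-\frac{kt}{4n^2}\Big).
\]
\end{lemma}
\begin{proof}
Let $\Omega$ be the set of pairs $\omega=(u,S)$ with $S\subset V\setminus\{u\}$ and $|S|=k$. Define $F_\omega(x)=3^{x_u}$ if $x_u\ge1$ and $x_v=-1$ for all $v\in S$, and $F_\omega(x)=0$ otherwise. Put $q_\omega=\E F_\omega(x(t))$. By \eqref{eq:generator},
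\begin{equation}\label{eq:energy}
\frac12\frac d{dt}\|q\|^2=\sum_e\lambda_e\sum_{\omega\in\Omega}q_\omega\big(\E F_\omega(U_ex(t))-q_\omega\big).
\end{equation}
Values stay at least $-1$, so a nontrivial update leaves neither endpoint at $-1$. Hence, if $e$ meets $S$, then $F_\omega(U_ex)$ vanishes unless the update is an exchange. We fix $e$ and bound the terms of the inner sum in four cases.

\emph{Case 1: $e\subset S$, or $e$ is disjoint from $S\cup\{u\}$.} Then $F_\omega(U_ex)\le F_\omega(x)$, and the term is nonpositive.

\emph{Case 2: $e$ joins $S$ to a node outside $S\cup\{u\}$.} Pair $\omega$ with $\omega'=(u,S\triangle e)$. We have $F_\omega(U_ex)\le F_{\omega'}(x)$ and $F_{\omega'}(U_ex)\le F_\omega(x)$. The two terms sum to at most $-(q_\omega-q_{\omega'})^2$.

\emph{Case 3: $e=\{u,v\}$ with $v\in S$.} A trivial update cannot leave a positive value at $u$ and $-1$ at $v$. So $F_\omega(U_ex)=0$, and the term is $-q_\omega^2$.

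\emph{Case 4: $e=\{u,v\}$ with $v\notin S$.} Pair $\omega$ with $\omega'=(v,S)$, and label the pair so that $A=q_\omega\ge B=q_{\omega'}$. Let $X,Y$ be the values of $F_\omega,F_{\omega'}$ before the update, and $X',Y'$ their values after it. A trivial update gives $(X',Y')=(Y,X)$. A nontrivial one gives $X',Y'\le(X+Y)/3$. In both cases
\[
AX'+BY'\le\max\Big\{B,\frac{A+B}3\Big\}X+AY.
\]
Since $\E X=A$ and $\E Y=B$, we obtain
\[
A\,\E X'+B\,\E Y'\le\max\Big\{2AB,\frac{A^2+4AB}3\Big\}\le A^2+B^2,
\]
using $3(A^2+B^2)-(A^2+4AB)=2(A-B)^2+B^2$. So the two terms have a nonpositive sum.

Summing over $e$ in \eqref{eq:energy} and applying Lemma~\ref{lem:form} to the current graph,
\[
\frac12\frac d{dt}\|q\|^2\le-\sum_u\mathcal D_u\big(q_{(u,\cdot)}\big)\le-\frac k{4n^2}\|q\|^2.
\]
Thus $\|q(t)\|\le3^H|\Omega|^{1/2}\exp(-kt/(4n^2))$. The probability in question is at most $\sum_\omega q_\omega\le|\Omega|^{1/2}\|q(t)\|$, and $|\Omega|\le n\binom nk$.
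\end{proof}

When $k$ is proportional to $n$ and $H\le k$, the prefactor in Lemma~\ref{lem:tail} is only $\exp(O(k))$. The next lemma exploits this. For $\ell\in\Z$, let $P_\ell(x)=\sum_i(x_i-\ell)_+$ be the excess above level $\ell$.

\begin{lemma}\label{lem:bulk}
Suppose at least $n/4$ entries of $x(0)$ are smaller than $\ell$. Then, with probability at least $1/2$,
\[
P_\ell\big(x(52n^2)\big)\le\big(P_\ell(x(0))-n/8\big)_+.
\]
\end{lemma}
\begin{proof}
We may take $\ell=0$. Let $k=\lceil n/8\rceil$, $t=52n^2$ and $P=P_0(x(0))$. Since $n/4>2k-2$, at least $2k-1$ entries of $x(0)$ are negative. Set $y_i(0)=-1$ at those nodes. At the other nodes choose integers $0\le y_i(0)\le x_i(0)$ with sum $\min\{P,k\}$. Then
\[
-1\le y_i(0)\le k,\qquad\sum_iy_i(0)\le1-k,\qquad\sum_i\big(x_i(0)-y_i(0)\big)_+=(P-k)_+.
\]
Run $x$ and $y$ with the same activations. If $y(t)$ has a positive entry, conservation of the sum forces at least $k$ entries to equal $-1$. By Lemma~\ref{lem:tail} and $n\le8k$, this has probability at most
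\[
3^k\,2^{n-1}\,2^n\exp(-13k)\le\tfrac12\big(3\cdot2^{16}\exp(-13)\big)^k\le\tfrac12.
\]
Otherwise $y(t)\le0$, and Lemma~\ref{lem:basic}(ii) gives $P_0(x(t))\le\sum_i(x_i(t)-y_i(t))_+\le(P-k)_+$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every deterministic sequence of connected graphs and every initial vector with deviation $D$ and margin $\Delta$, the quantized Metropolis dynamics satisfies
\[
\E[T]=O\Big(n^2\Big(1+D+\log\frac n{\Delta+1}\Big)\Big).
\]
\end{theorem}
\begin{proof}
After an integer shift and possibly a change of sign, we have $\sum_ix_i=-\Delta$, so $|\bar x|\le1/2$. Consider
\[
R(x)=\lceil8P_1(x)/n\rceil+\lceil8P_1(-x)/n\rceil.
\]
By Lemma~\ref{lem:basic}(i), $R$ never increases. Initially $P_1(x)+P_1(-x)\le nD$, so $R\le8D+2$.

Suppose $R(x)>0$. We claim that one of the vectors $x$ and $-x$ has both $P_1>0$ and at least $n/4$ nonpositive entries. If $P_1(x)$ and $P_1(-x)$ are both positive, this holds because one of the two vectors has at least $n/2$ nonpositive entries. If $P_1(-x)=0$, all entries of $x$ are at least $-1$, and $\bar x\le1/2$ implies that at most $3n/4$ of them are positive. The case $P_1(x)=0$ is symmetric.

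Divide time into intervals of length $52n^2$. By Lemma~\ref{lem:bulk} with $\ell=1$, an interval that starts with $R>0$ lowers $R$ with conditional probability at least $1/2$. Hence the expected number of intervals until $R=0$ is at most $16D+4$.

From then on all values lie in $\{-1,0,1\}$. Put $k=\Delta+1$. A state outside the consensus set has an entry equal to $1$, and therefore at least $k$ entries equal to $-1$. In particular $k\le n-1$, so $n\le\binom nk\le(3n/k)^k$. By Lemma~\ref{lem:tail} with $H=1$, the expected remaining time is at most
\[
\int_0^\infty\min\Big\{1,\ 3\Big(\frac{3n}k\Big)^{2k}\exp\Big(-\frac{kt}{4n^2}\Big)\Big\}\,dt
=\frac{4n^2}k\Big(1+\log3+2k\log\frac{3n}k\Big).
\]
Adding the two contributions proves the theorem.
\end{proof}

\begin{remark}
This section used the Metropolis rates only through Lemma~\ref{lem:graph}(ii). Consider any deterministic, piecewise constant, symmetric rates. If the walk with the rates frozen at any one time has all expected hitting times at most $\mathcal H$, the same proof gives $\E[T]=O\big(\mathcal H(1+D+\log\frac n{\Delta+1})\big)$.
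\end{remark}

\section{The Leading Constant for Large Initial Ranges}\label{sec:constant}

We now show that a smoothed version of the range decreases at speed nearly $1/\beta_n$. Trivial updates are the obstacle, since they move values without making progress. We control their net effect with a second potential.

\subsection{An Exponential Potential}

Fix $0<\delta\le1/2$, and let $z=1/(1-\delta)$ and $\theta=\log z$. Then $\delta\le\theta\le z-1=\delta z\le2\delta$. For a state $x$ define
\[
p_i=z^{x_i},\qquad r_i=z^{-x_i},\qquad\phi=\bar p\,\bar r\ge1,\qquad g_i=p_i\bar r-r_i\bar p.
\]
Since $p_i$ increases and $r_i$ decreases with $x_i$,
\begin{equation}\label{eq:g}
|g_i-g_j|=|p_i-p_j|\,\bar r+|r_i-r_j|\,\bar p.
\end{equation}
For an edge $e=\{a,b\}$ with $x_a>x_b$, put
\[
\sigma_e=\delta z\,(p_b\bar r+r_a\bar p),\qquad\nu_e=(p_a-zp_b)\,\bar r+(r_b-zr_a)\,\bar p.
\]
If $x_a=x_b$, put $\sigma_e=\nu_e=0$. Both summands of $\nu_e$ are nonnegative, $\nu_e$ vanishes for trivial updates, and
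\begin{equation}\label{eq:split}
|g_a-g_b|=\sigma_e+\nu_e.
\end{equation}
Taking expectations at time $t$, we define
\[
\Phi=\E\phi,\qquad\kappa=\sum_e\lambda_e\E\nu_e,\qquad\rho_{ij}=\E|g_i-g_j|,\qquad\mu_j=\E[p_j\bar r+r_j\bar p].
\]
We write $\bar\rho=n^{-2}\sum_{i,j}\rho_{ij}$ and note that $\sum_j\mu_j=2n\Phi$. For either endpoint $v$ of $e$ we have $\sigma_e\le2\delta(p_v\bar r+r_v\bar p)$. By \eqref{eq:g}, it follows that
\begin{equation}\label{eq:sigma}
\E\sigma_e\le2\delta(\mu_j+\rho_{vj})\qquad\text{for all }v\in e,\ j\in V.
\end{equation}

\begin{lemma}\label{lem:Phi}
We have $\dot\Phi\le-\delta(1-\delta)\kappa/n$ and $2(\Phi-\sqrt\Phi)\le\bar\rho\le4\Phi$.
\end{lemma}
\begin{proof}
An update with $x_a>x_b$ lowers $\bar p$ by $\delta(p_a-zp_b)/n$ and lowers $\bar r$ by $\delta(r_b-zr_a)/n$. Because $r_b-zr_a\le n\bar r$, it lowers $\phi$ by
\[
\frac\delta n\nu_e-\frac{\delta^2}{n^2}(p_a-zp_b)(r_b-zr_a)\ge\frac{\delta(1-\delta)}n\nu_e.
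\]
Together with \eqref{eq:generator}, this gives the first claim. The bound $\bar\rho\le4\Phi$ follows from $\rho_{ij}\le\mu_i+\mu_j$.

For the lower bound, fix $x$. Multiplying $p$ and dividing $r$ by the same positive number changes neither $g$ nor $\phi$, so we may assume $\bar p=\bar r=\sqrt\phi$, with $p_jr_j=1$ as before. The quantity $\min\{p_i,p_j\}+\min\{r_i,r_j\}$ is at most $p_i+1$ if $p_j>1$, and at most $1+r_i$ otherwise. For each $j$, its average over $i$ is therefore at most $\sqrt\phi+1$. Using \eqref{eq:g} and the identity $|u-v|=u+v-2\min\{u,v\}$, we get
\[
\frac1{n^2}\sum_{i,j}|g_i-g_j|\ge\sqrt\phi\,\big(4\sqrt\phi-2(\sqrt\phi+1)\big)=2(\phi-\sqrt\phi).
\]
Now take expectations and use $\E\sqrt\phi\le\sqrt\Phi$.
\end{proof}

\subsection{Controlling the Trivial Updates}

Give each edge $e=\{a,b\}$ a fixed orientation, independent of the state. Let $\tilde g$ be obtained from $g$ by moving the amount $\sigma_e$ from the larger of $g_a,g_b$ to the smaller. By \eqref{eq:split}, both new values lie between the old ones, and $|\tilde g_a-g_b|=|\tilde g_b-g_a|=\nu_e$.

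For $j\notin e$, let $X=|g_a-g_j|$ and $Y=|g_b-g_j|$, and let $\tilde X,\tilde Y$ be the same quantities for $\tilde g$. Define
\[
J_{ej}=\tfrac12\big[(X-\tilde X)-(Y-\tilde Y)\big],\qquad\tau_{ej}=\E J_{ej}.
\]
Convexity gives $\tilde X+\tilde Y\le X+Y$. Also $|J_{ej}|\le\sigma_e$ and $X-Y-J_{ej}=\frac12[(X-\tilde Y)+(\tilde X-Y)]$, so
\begin{equation}\label{eq:tau}
|\tau_{ej}|\le\E\sigma_e,\qquad|\rho_{aj}-\rho_{bj}-\tau_{ej}|\le\E\nu_e.
\end{equation}

Let $\chi(y)=y/\sqrt{1+y^2}$ for $y\ge0$. Its derivative $\chi'(y)=(1+y^2)^{-3/2}$ is decreasing, and both $\chi'(y)$ and $y\chi'(y)$ are at most $1$. Set $w_{ij}=\chi(\rho_{ij}/\Phi)\in[0,1]$. By the mean value theorem,
\begin{equation}\label{eq:mvt}
w_{aj}-w_{bj}=c_{ej}\,\frac{\rho_{aj}-\rho_{bj}}\Phi,
\end{equation}
where $c_{ej}$ is the value of $\chi'$ at a point between $\rho_{aj}/\Phi$ and $\rho_{bj}/\Phi$. Our second potential and its dissipation are
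\[
Z=\frac1{n^2}\sum_{i,j}\sqrt{\Phi^2+\rho_{ij}^2},\qquad
Q_j=\sum_{e\not\ni j}\lambda_ec_{ej}\tau_{ej}^2,\qquad Q=\frac1n\sum_jQ_j.
\]

\begin{lemma}\label{lem:Z}
$\displaystyle\dot Z\le\frac{14\delta\kappa}n-\frac{2Q}{n\Phi}$.
\end{lemma}
\begin{proof}
Since $\dot\Phi\le0$, we have $n^2\dot Z\le\sum_{i,j}w_{ij}\dot\rho_{ij}$. In view of \eqref{eq:generator}, we hold $w$ fixed and bound the change in $\sum_{i,j}w_{ij}|g_i-g_j|$ caused by an update of $e=\{a,b\}$.

Let $g'$ be computed from the new $p,r$ and the old averages $\bar p,\bar r$. The averages do not increase, so by \eqref{eq:g} the new value of $|g_i-g_j|$ is at most $|g'_i-g'_j|$. If $x_a>x_b$, then
\[
g'_a=g_a-\sigma_e-\delta(p_a-zp_b)\bar r,\qquad g'_b=g_b+\sigma_e+\delta(r_b-zr_a)\bar p.
\]
The case $x_a<x_b$ is symmetric, so always $\sum_i|g'_i-\tilde g_i|=\delta\nu_e$. Replacing $g'$ by $\tilde g$ in the weighted sum therefore costs at most $2n\delta\nu_e$.

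Next we compare $\tilde g$ with $g$. We have $|\tilde g_a-\tilde g_b|\le|g_a-g_b|$, and pairs disjoint from $e$ are unaffected. For $j\notin e$,
\begin{align*}
w_{aj}(\tilde X-X)+w_{bj}(\tilde Y-Y)
&=\frac{w_{aj}+w_{bj}}2(\tilde X+\tilde Y-X-Y)-(w_{aj}-w_{bj})J_{ej}\\
&\le-(w_{aj}-w_{bj})J_{ej}.
\end{align*}
Each pair occurs in two orders. By \eqref{eq:tau} and \eqref{eq:mvt}, the expected change is thus at most
\[
2n\delta\,\E\nu_e-\frac2\Phi\sum_{j\notin e}c_{ej}\tau_{ej}^2+2\,\E\nu_e\sum_{j\notin e}\frac{c_{ej}|\tau_{ej}|}\Phi.
\]
Apply \eqref{eq:sigma} at the endpoint $v$ with the smaller $\rho_{vj}$. Since $c_{ej}\le\chi'(\rho_{vj}/\Phi)$, this gives $c_{ej}|\tau_{ej}|/\Phi\le2\delta(\mu_j/\Phi+1)$. The last sum is therefore at most $6n\delta$. Multiplying by $\lambda_e$ and summing over $e$ yields $n^2\dot Z\le14n\delta\kappa-2nQ/\Phi$.
\end{proof}

The next lemma shows that $\kappa$ and $Q$ cannot both be small when $\Phi$ is large.

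\begin{lemma}\label{lem:tree}
There is a constant $C_1$ such that
\[
\Phi-\sqrt\Phi\le\frac{\beta_n\kappa}n+C_1\big(\sqrt{nQ}+\delta\Phi\big).
\]
\end{lemma}
\begin{proof}
We may assume $\beta_n\kappa/n<\Phi$. Take the tree of Lemma~\ref{lem:graph}(iii) for the current graph, and let $L_{ij}$ be the sum of $\E\nu_e$ over the tree path between $i$ and $j$. Every edge has $\lambda_e\ge1/n$, so \eqref{eq:beta} and Lemma~\ref{lem:graph}(iii) give
\begin{equation}\label{eq:L}
L_{ij}\le n\kappa<8\Phi,\qquad
\frac1{n^2}\sum_{i,j}L_{ij}=\frac2{n^2}\sum_{e\text{ in the tree}}s_e(n-s_e)\,\E\nu_e\le\frac{2\beta_n\kappa}n.
\end{equation}
Put $c_0=\chi'(10)$ and $\varepsilon_j=\sqrt{8nQ_j/c_0}+4\delta(\mu_j+10\Phi)$. We claim that
\begin{equation}\label{eq:walk}
\min\{\rho_{ij},10\Phi\}\le L_{ij}+\varepsilon_j.
\end{equation}
To see this, follow the tree path from $j$ towards $i$. Stop at the first node $v$ with $\rho_{vj}>10\Phi$, or at $v=i$ if there is none. The left side of \eqref{eq:walk} is at most $\rho_{vj}$, which is the sum of the increments of $\rho_{\cdot j}$ along the edges traversed.

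On the first and last of these edges, the increment is at most $\E\nu_e+2\delta(\mu_j+10\Phi)$, by \eqref{eq:split} and by \eqref{eq:sigma} at the earlier endpoint. Every other edge avoids $j$ and has $\rho_{\cdot j}\le10\Phi$ at both ends, so $c_{ej}\ge c_0$. By \eqref{eq:tau}, its increment is at most $\E\nu_e+|\tau_{ej}|$. Over these edges the Cauchy--Schwarz inequality gives $\sum_e|\tau_{ej}|\le\sqrt{8nQ_j/c_0}$. This proves \eqref{eq:walk}.

Call $j$ \emph{good} if $\varepsilon_j\le\Phi$. For a good $j$, the right side of \eqref{eq:walk} is below $9\Phi$, so $\rho_{ij}\le L_{ij}+\varepsilon_j<9\Phi$ for all $i$. If a good node exists, the triangle inequality for $\rho$ gives $\rho_{ij}\le18\Phi$ for all pairs. Then $\rho_{ij}\le18\varepsilon_j$ whenever $j$ is not good. If no node is good, then $\bar\rho\le4\Phi\le4\bar\varepsilon$. In both cases \eqref{eq:L} yields
\[
\bar\rho\le2\beta_n\kappa/n+18\bar\varepsilon.
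\]
By concavity, $\bar\varepsilon\le\sqrt{8nQ/c_0}+48\delta\Phi$. The lower bound on $\bar\rho$ in Lemma~\ref{lem:Phi} completes the proof.
\end{proof}

\subsection{Convergence Rate for Large Ranges}

\begin{theorem}\label{thm:constant}
For every deterministic sequence of connected graphs and every initial vector of range at most $K$, where $K\ge1$, the quantized Metropolis dynamics satisfies
\[
\E[T]\le\beta_nK+O\big(n^2(K^{2/3}+\log n)\big).
\]
\end{theorem}
\begin{proof}
Let $\delta\le\delta_0$, where $\delta_0$ is a sufficiently small constant. Put $\eta=\sqrt\delta$ and $\Lambda=\Phi+\eta Z$. Since $Z\le\Phi+\bar\rho\le5\Phi$, we have $\Phi\le\Lambda\le(1+5\eta)\Phi$. Lemmas~\ref{lem:Phi} and \ref{lem:Z}, together with $\beta_n\ge n^2/8$, give
\[
\dot\Lambda\le-(1-15\eta)\frac\delta{\beta_n}\Big[\frac{\beta_n\kappa}n+\frac{nQ}{4\eta\Phi}\Big].
\]
We have $C_1\sqrt{nQ}\le nQ/(4\eta\Phi)+C_1^2\eta\Phi$. By Lemma~\ref{lem:tree}, the bracket is therefore at least $(1-C_1^2\eta-C_1\delta)\Phi-\sqrt\Phi$. Hence there is a constant $C_2$ such that
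\[
\dot\Lambda\le-\frac\delta{\beta_n}\Big[(1-C_2\eta)\Lambda-\sqrt\Lambda\Big]\le-\alpha\big(\Lambda-2\sqrt\Lambda\big),
\qquad\alpha=\frac{(1-C_2\eta)\delta}{\beta_n},
\]
where $\delta_0$ is chosen so that $C_2\eta\le1/2$. Equivalently, $\frac d{dt}\sqrt\Lambda\le-\frac\alpha2(\sqrt\Lambda-2)$. Initially $\Lambda\le2\exp(\theta K)$. So at time
\[
t_1=\theta K/\alpha=\big(1+O(\sqrt\delta)\big)\beta_nK
\]
we have $\sqrt\Phi\le2+\sqrt2<4$.

For every state,
\[
\phi=\frac1{n^2}\sum_{i,j}\cosh\big(\theta(x_i-x_j)\big)\ge\frac{\theta^2}n\sum_i(x_i-\bar x)^2\ge\theta^2D(x)^2.
\]
Thus $\E D(x(t_1))\le4/\delta$. Applying Theorem~\ref{thm:upper} from time $t_1$, we conclude that
\[
\E[T]\le\beta_nK+O\Big(n^2\Big(K\sqrt\delta+\frac1\delta+\log n\Big)\Big).
\]
The choice $\delta=\delta_0K^{-2/3}$ proves the theorem.
\end{proof}

\section{Lower Bounds over Static Networks}\label{sec:lower}

Two families of fixed trees suffice. For a set $S\subset V$ of size $1\le s\le n-1$, the \emph{double star} of $S$ consists of a star on $S$, a star on $V\setminus S$, and an edge joining their centers.

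\begin{lemma}\label{lem:star}
For all integers $K\ge2$ and all margins $\Delta$,
\[
T^*(n,K)\ge\beta_nK-n^2/4\qquad\text{and}\qquad T^*(n,K,\Delta)\ge(K-5)n^2/8.
\]
\end{lemma}
\begin{proof}
The centers of the double star have degrees $s$ and $n-s$, so the edge between them has rate at most $1/(n-s)$. At time $T$ every value is less than $\bar x+1$. This edge must therefore have been activated at least $\sum_{i\in S}(x_i(0)-\bar x)-s$ times. By optional stopping, the expected number of its activations up to time $T$ is its rate times $\E[T]$. Hence
\[
\E[T]\ge(n-s)\Big(\sum_{i\in S}\big(x_i(0)-\bar x\big)-s\Big).
\]
For the first bound, take $x(0)=K\one_S$ with $s$ attaining $\beta_n$. For the second, take $s=\lfloor n/2\rfloor$ and $x(0)=(K-1)\one_S+\one_{S'}$, where $S'$ is chosen so that the sum is congruent to $\Delta$ modulo $n$. The range is at most $K$, and the right side is at least
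\[
(K-1)\frac{s(n-s)^2}n-2s(n-s)\ge(K-1)\frac{n^2}8-\frac{n^2}2.\qedhere
\]
\end{proof}

For the logarithmic term we use Wilson's eigenfunction method \cite{Wilson}.

\begin{lemma}\label{lem:path}
There are constants $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all margins $\Delta$,
\[
T^*(n,2,\Delta)\ge cn^2\Big(1+\log\frac n{\Delta+1}\Big).
\]
\end{lemma}
\begin{proof}
Use the path $1,2,\dots,n$, on which every edge has rate $1/2$. Let $m=\lfloor(n-\Delta)/2\rfloor$. Start with value $1$ on the first $m$ nodes, value $-1$ on the last $m+\Delta$ nodes, and $0$ elsewhere. Updates keep every $1$ to the left of every $-1$. Thus $x_i-x_{i+1}\ge-1$ at all times, and so $\sgn(x_i-x_{i+1})\le x_i-x_{i+1}$.

The decreasing vector $f_i=\cos(\pi(i-\frac12)/n)$ is an eigenvector of the Laplacian of the path with these rates. Its eigenvalue is $\gamma=1-\cos(\pi/n)\in[4/n^2,5/n^2]$. The drift of $W=\sum_if_ix_i$ is
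\[
-\frac12\sum_{i<n}\sgn(x_i-x_{i+1})(f_i-f_{i+1})\ge-\frac12\sum_{i<n}(x_i-x_{i+1})(f_i-f_{i+1})=-\gamma W.
\]
Consequently $\exp(\gamma t)W(t)\ge W(0)+M(t)$, where $M$ is the martingale part of the left side and $M(0)=0$. The jumps of $W$ have size at most $\pi/n$ and total rate at most $n/2$, so
\[
\E M(t)^2\le\frac{\pi^2}{2n}\cdot\frac{\exp(2\gamma t)}{2\gamma}\le n\exp(2\gamma t).
\]
By Chebyshev's inequality, $W(t)\ge W(0)\exp(-\gamma t)-2\sqrt n$ with probability at least $3/4$.

Let $B(j)=\sum_{i\le j}f_i=\sin(\pi j/n)/(2\sin(\pi/(2n)))$. Both $m$ and $m+\Delta$ lie in $[n/4-1,3n/4]$, and $\sqrt2/\pi>0.45$. Hence $W(0)=B(m)+B(m+\Delta)\ge0.44n$ for large $n$. A consensus state has $\Delta$ entries equal to $-1$ and the rest equal to $0$, so in such a state $W\le B(\Delta)\le\min\{\Delta,n/3\}$. It follows that $\Prob(T>t)\ge3/4$ whenever
\[
\exp(\gamma t)<\Gamma:=\frac{0.44n}{\min\{\Delta,n/3\}+2\sqrt n}.
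\]
Therefore $\E[T]\ge\frac3{20}n^2\log\Gamma$. For large $n$ we have $\Gamma\ge1.3$. Since $\Delta+2\sqrt n\le3\sqrt{n(\Delta+1)}$, we also have $\Gamma\ge\frac17\sqrt{n/(\Delta+1)}$. These two bounds together prove the lemma.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider the quantized Metropolis dynamics over deterministic sequences of connected undirected graphs, and let $K\ge2$ be an integer.

(i) For all $n\ge n_0$ and all $\Delta\in\{0,\dots,\lfloor n/2\rfloor\}$,
\[
T^*(n,K,\Delta)=\Theta\Big(n^2\Big(K+\log\frac n{\Delta+1}\Big)\Big).
\]
In particular, $T^*(n,K)=\Theta\big(n^2(K+\log n)\big)$.

(ii) For all $n\ge2$,
\[
\beta_nK-n^2/4\le T^*(n,K)\le\beta_nK+O\big(n^2(K^{2/3}+\log n)\big).
\]
Thus $T^*(n,K)/K\to\beta_n$ as $K\to\infty$ for each fixed $n$. If $n\to\infty$ and $K/\log n\to\infty$, then $T^*(n,K)=(\frac4{27}+o(1))n^2K$.

All the lower bounds already hold on static trees.
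\end{theorem}
\begin{proof}
The upper bound in (i) is Theorem~\ref{thm:upper} with $D\le K/2$. The lower bound is the larger of the bounds in Lemmas~\ref{lem:star} and \ref{lem:path}. Part (ii) combines Lemma~\ref{lem:star} with Theorem~\ref{thm:constant}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For large $n$ and $K\ge2$, quantized Metropolis consensus has worst-case expected convergence time $\Theta(n^2(K+\log n))$ over connected graph sequences fixed in advance. The logarithm is needed only when the average is close to an integer. Allowing the graph to vary changes the worst case by at most a constant factor, and it does not change the leading term when $K/\log n\to\infty$.

We have not determined the leading constant of the $n^2\log n$ term for bounded $K$, and we do not know whether the error term $n^2K^{2/3}$ can be reduced. It would also be useful to find tight bounds when only the union of the graphs over each window of a given length is connected.

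\end{document}
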